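# Optimal leading constants in oracle inequalities for nonconvex robust regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elsener and van de Geer showed that stationary points of a nonconvex penalized criterion satisfy an oracle inequality with leading constant one if the population risk is strongly convex. We determine what happens to this constant when convexity is lost. The setting is linear regression with a smooth Lipschitz loss and symmetric noise, and the constant must be valid for all sub-Gaussian designs. Let $g$ be the loss averaged over the noise. We assume that $g$ increases away from a nondegenerate minimum, and consider fits within distance $K$ of the regression function, up to an explicit tail term.

For $\ell_1$-penalized stationary points, the threshold for the leading constant is given by an inequality for $g$ in two real variables. For polynomial-time estimators that know the noise law, it is the largest ratio of $g$ to its convex envelope on $[-K,K]$. Here the lower bound assumes the $k$-part bipartite planted clique conjecture, with dimension $p=2n^2$ and sparsity $s\approx n^\alpha$, $1/2<\alpha<1$. Both thresholds equal one exactly when $g$ is convex on $[-K,K]$. Finally, if $g$ is not convex on $\mathbb R$ and $p=2n^2$, the best remainder that any estimator can attain with constant one has order $\sqrt{s\log p/n}$.

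**Keywords:** convex envelope, oracle inequality, planted clique, sparse robust regression, stationary points.

## 1 Introduction

### 1.1 Background and motivation

Robust regression often uses a loss whose derivative returns to zero, so that gross outliers are ignored. Such a loss is not convex, and descent algorithms only find stationary points. If the true parameter is sparse, this is known to cost little. If it is not, one compares the estimator with the best sparse approximation. The approximation error need not tend to zero, and then the constant in front of it matters more than the remainder.

We observe $n$ independent copies of $(X,Y)$, where
$$Y=X\beta^0+\varepsilon ,$$
$X\in\mathbb R^{1\times p}$, and $\varepsilon$ is symmetric and independent of $X$. The vector $\beta^0$ need not be sparse. For a loss $\rho$ put
$$R_n(\beta)=\frac1n\sum_{i=1}^n\rho(Y_i-X_i\beta),\qquad g(u)=\mathbb E[\rho(\varepsilon+u)-\rho(\varepsilon)].$$
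The excess risk is $\mathcal E(\beta)=\mathbb E\,g(X(\beta-\beta^0))$. Dots denote derivatives, and $\dot R=\mathbb E\dot R_n$.

A point $\tilde\beta$ of a convex set $\mathcal C$ is *stationary* for
$$R_n(\beta)+\lambda\|\beta\|_1 \tag{1.1}$$
if $(\dot R_n(\tilde\beta)+\lambda\tilde z)^T(\beta-\tilde\beta)\ge0$ for some $\tilde z\in\partial\|\tilde\beta\|_1$ and all $\beta\in\mathcal C$. An *oracle* is a nonrandom $\beta^\star\in\mathcal C$ with at most $s$ nonzero entries, where $s\ge1$. We study inequalities of the form
$$\mathcal E(\tilde\beta)\le A\,\mathcal E(\beta^\star)+\text{remainder}. \tag{1.2}$$
They are called *sharp* if $A=1$.

Elsener and van de Geer [9] obtain $A=1$, with remainder of order $s\log p/n$, for all stationary points. Their two point margin condition requires the population risk to be strongly convex on $\mathcal C$. For sparse $\beta^0$ the rates hold without such convexity [16], so one may hope to remove it from the sharp inequality too.

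We show that this is impossible, and compute the constants that replace one. Let $K$ bound the distance between the fits and the regression function, up to the tail term of Section 2.2. Let $\breve g$ be the convex envelope of $g$ on $[-K,K]$. Under Assumptions 1 and 2 below, the thresholds for a constant $A$ that is valid for all sub-Gaussian designs are as follows.

| Procedure | Threshold for $A$ | Lower bound |
|---|---|---|
| Worst stationary point of (1.1) | $A_{\rm st}$ of Definition 2.1 | unconditional, $p\ge n$ |
| Best polynomial-time estimator, noise law known | $A_{\rm cx}=\sup g/\breve g$ | conditional on Assumption 3, $p=2n^2$, $s=\lceil n^\alpha\rceil$, $\frac12<\alpha<1$ |

Above each threshold the remainder has order $s\log p/n$. Below it, the remainder cannot even tend to zero. The global minimizer of (1.1) attains every $A>1$ with remainder of order $s\log p/n$. For nonconvex $g$, however, no estimator attains $A=1$ with that remainder.

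The two thresholds can be far apart. For the Welsch loss in Section 3, $A_{\rm cx}$ grows linearly in $K$, while $A_{\rm st}$ grows at least like $e^{K^2/2}/K$.

Three ideas are involved. First, a dense part of $\beta^0$ that cannot be learned acts like a misspecification of our choice. Second, we use the planted clique problem to hide a sparse direction whose covariate has mean zero given the response. The oracle uses this direction to spread a residual $u$ over two values with mean $u$, and so lowers its cost from $g(u)$ to $\breve g(u)$. Third, by deconvolution we construct a loss whose *population* version approximates a multiple of $\breve g$. Its stationary points attain every $A>A_{\rm cx}$. Thus, under the conjecture, the principle of [9] is optimal among efficient methods once it is applied to the right loss.

### 1.2 Related literature

Error bounds for stationary points with a sparse target are given in [13, 14, 16], and for global minimizers in [3]. They do not concern the constant in (1.2). The closest result is that of [9]. Approximation guarantees with an unspecified constant are known for the related problem of fitting a single neuron; see for example [7].

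Nonconvex classes are known to force slow rates in misspecified problems [12], and a leading constant above one can restore fast rates [11]. Theorem 2.3(a) is of this known type and is included for comparison. Theorem 2.3(b) shows that the slow rate is forced in a correctly specified linear model, even if the estimator may be any vector in $\mathbb R^p$.

The computational lower bounds and bad local minima in [20, 21] come from ill-conditioned designs. Our designs are well conditioned. Worst-case hardness is proved in [6] for approximating Tukey regression within some factor above one, and in [17] for bicriteria sparse regression. The best convex surrogate for the classification error is studied in [1]. We know of no earlier determination of either threshold in the table.

Definition 2.1 and the duality argument for its tightness are modelled on the local smoothness method for the price of anarchy [18]. The use of planted clique for sparse estimation goes back to [2]. Our reduction uses the Gaussianization of bits from [5, 15] and a variant of the random Bernoulli rotations of Brennan and Bresler [4]. These tools are not new.

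### 1.3 Organization of the paper

Section 2 gives the conditions, the two constants and the main results. Section 3 applies them to specific losses, and Section 4 discusses their limits. All proofs are in the appendices.

## 2 Optimal leading constants

### 2.1 Conditions on the risk

Call a loss *regular* if it is even and twice continuously differentiable, with bounded first and second derivatives.

**Assumption 1.** The loss $\rho$ is regular, with $|\dot\rho|\le\kappa_1$ and $|\ddot\rho|\le\kappa_2$. Moreover $\ddot g(0)>0$, and $\dot g(u)>0$ for $u>0$.

No moment of $\varepsilon$ is required. The function $g$ is even, with $|\dot g|\le\kappa_1$ and $|\ddot g|\le\kappa_2$. For each $K>0$ there is $m_K>0$ such that
$$u\dot g(u)\ge m_Ku^2\quad\text{and}\quad g(u)\ge m_Ku^2/2\qquad\text{for }|u|\le K. \tag{2.1}$$

### 2.2 Conditions on the design

We write $\|Z\|_{\psi_2}=\inf\{x>0:\mathbb Ee^{Z^2/x^2}\le2\}$.

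**Assumption 2.**

i) $\mathbb EX=0$, $\Sigma_X:=\mathbb EX^TX\succeq I$, and $\|X\beta\|_{\psi_2}\le C_X\|\beta\|_2$ for all $\beta$.

ii) $\mathcal C$ is compact and convex, and $\|\beta-\beta^0\|_2\le\eta$ for all $\beta\in\mathcal C$.

iii) $p\ge n\ge\max(3,\log p)$.

Assumptions 1 and 2 are in force throughout, and $\rho$, the noise law and $K$ are fixed. Let $\mathcal M_p(C_X)$ be the class of models satisfying i) with $\|\beta^0\|_2\le1$. For this class $\mathcal C$ is always the Euclidean unit ball, and $\eta=2$.

The letter $c$ denotes constants that may depend on the fixed quantities and on $A,C_X,\eta$, but not on $n,p,s$.

The *tail term* is
$$T_K(\beta)=\mathbb E\big[U^2\mathbf 1\{|U|>K\}\big],\qquad U=X(\beta-\beta^0).$$
It vanishes if $|U|\le K$ almost surely. The next lemma bounds it in general.

**Lemma 2.1.** *For $\beta\in\mathcal C$,*
$$T_K(\beta)\le2C_X^2e^{-K^2/(2C_X^2\eta^2)}\,\mathbb EU^2\qquad\text{and}\qquad \mathbb EU^2\le c_0\,\mathcal E(\beta),$$
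*where $c_0$ depends only on $g$, $C_X$ and $\eta$.*

**Lemma 2.2.** *Fix any regular loss and an oracle $\beta^\star$. There is $c$, depending on this loss, such that with probability at least $1-c/p$,*
$$\big|(\dot R_n(\beta)-\dot R(\beta))^T(\beta-\beta^\star)\big|\le\lambda_\varepsilon\|\beta-\beta^\star\|_1\quad\text{for all }\beta\in\mathcal C,$$
*where $\lambda_\varepsilon=c\sqrt{\log p/n}$.*

**Remark 1.** Lemma 2.2 is the Empirical Process Condition of [9]. It needs neither the $\ell_1$ constraint nor the condition on $\kappa_2$ used in Section 3.3 of that paper. If $\ddot g>0$ on $[-K,K]$ and $T_K=0$ on $\mathcal C$, then Theorem 2.1 of [9] gives (1.2) with $A=1$ and remainder $c\lambda^2s$, for $\lambda\ge2\lambda_\varepsilon$.

### 2.3 The two constants

**Definition 2.1.** $A_{\rm st}=A_{\rm st}(K)$ is the infimum of all $A$ for which there is $t>0$ with
$$g(u)\le A\,g(v)+t\,\dot g(u)(u-v)\qquad\text{for all }u,v\in[-K,K]. \tag{2.2}$$

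**Definition 2.2.** Let $\breve g$ be the greatest convex minorant of $g$ on $[-K,K]$. Then
$$A_{\rm cx}=A_{\rm cx}(K)=\sup_{0<|u|\le K}\frac{g(u)}{\breve g(u)} .$$

**Lemma 2.3.** *We have $1\le A_{\rm cx}\le A_{\rm st}<\infty$. Both constants equal one if $g$ is convex on $[-K,K]$. Otherwise both exceed one.*

The convex envelope can be approximated at the population level, whatever the symmetric noise law.

**Lemma 2.4.** *For each $A'>A_{\rm cx}$ there is a regular loss $\phi$ such that $\gamma(u)=\mathbb E[\phi(\varepsilon+u)-\phi(\varepsilon)]$ is convex on $\mathbb R$, $\gamma\ge g$ on $\mathbb R$, and $\gamma\le A'g$ on $[-K,K]$.*

### 2.4 Main results

In parts (a) of the next two theorems, $b$ depends only on $\rho$, the noise law, $K$ and $A$. It does not depend on the design.

**Theorem 2.1 (Stationary points).**

*(a) Let $A>A_{\rm st}$. There are $b$ and $c$ such that the following holds for every oracle and every $\lambda\ge c\sqrt{\log p/n}$. With probability at least $1-c/p$, all stationary points of (1.1) satisfy*
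$$\mathcal E(\tilde\beta)\le A\,\mathcal E(\beta^\star)+b\big(T_K(\tilde\beta)+T_K(\beta^\star)\big)+c\lambda^2s .$$

*(b) Let $0<A<A_{\rm st}$. There are $C_X$, $c$ and $c_*>0$ with the following property. For all $n,p$ as in Assumption 2, there are a model in $\mathcal M_p(C_X)$, with $\Sigma_X$ a multiple of $I$, and an oracle with $s=1$, such that*
$$T_K(0)=T_K(\beta^\star)=0,\qquad \mathcal E(0)\ge A\,\mathcal E(\beta^\star)+c_* .$$
*With probability at least $1-c/p$, the point $0$ is a strict local minimizer of (1.1) on $\mathbb R^p$ for every $\lambda\ge c\sqrt{\log p/n}$.*

Thus passing from stationary points to local minima does not improve the constant.

To measure running time we count elementary real operations and random draws, including draws from the normal law and from the noise law.

The *$k$-part bipartite planted clique problem* concerns a binary matrix with $d$ columns, whose $N=kL$ rows form $k$ known blocks of length $L$. Under $H_0$ the entries are independent fair bits. Under $H_1$ one also chooses a uniform row in each block and a uniform set $S$ of $s$ columns, and sets the entries in these rows and columns to one. The following is a case of Conjecture 2.3 in [4]. It is used only for Theorem 2.2(b).

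**Assumption 3.** Suppose that $N$ and $d$ are polynomially related, $k=o(\sqrt N)$ and $s=o(\sqrt d)$. Then no randomized polynomial-time test of $H_0$ against $H_1$ has a sum of error probabilities with upper limit below one.

**Theorem 2.2 (Polynomial time).**

*(a) Let $A>A_{\rm cx}$. There is $b$ such that for each $C_X$ some polynomial-time estimator $\tilde\beta$ has the following property. For every model in $\mathcal M_p(C_X)$ and every oracle, with probability at least $1-c/p$,*
$$\mathcal E(\tilde\beta)\le A\,\mathcal E(\beta^\star)+b\,T_K(\beta^\star)+c\,\frac{s\log p}{n}.$$
*The estimator is an approximate stationary point of (1.1), with $\rho$ replaced by a regular loss that depends on the noise law. It does not use $s$.*

*(b) Suppose that Assumption 3 holds. Let $0<A<A_{\rm cx}$, $b\ge0$ and $1/2<\alpha<1$, and put $p=2n^2$ and $s=\lceil n^\alpha\rceil$. There are $C_X$ and $c_*>0$ with the following property. For every randomized polynomial-time estimator $\hat\beta$ with values in $\mathbb R^p$, and for infinitely many $n$, some model in $\mathcal M_p(C_X)$ and some oracle satisfy*
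$$\mathbb P\big(\mathcal E(\hat\beta)>A\,\mathcal E(\beta^\star)+b\,T_K(\beta^\star)+c_*\big)\ge\tfrac12 .$$

The last theorem involves neither $K$ nor computation.

**Theorem 2.3 (All estimators).**

*(a) Let $A>1$ and $\lambda\ge c\sqrt{\log p/n}$. For every oracle, with probability at least $1-c/p$, each global minimizer $\hat\beta$ of (1.1) on $\mathcal C$ satisfies*
$$\mathcal E(\hat\beta)\le\min\big\{\mathcal E(\beta^\star)+4\eta\lambda\sqrt s,\ \ A\,\mathcal E(\beta^\star)+c\lambda^2s\big\}.$$

*(b) Suppose that $g$ is not convex on $\mathbb R$. There are $C_X$, $n_0$ and $c_*>0$ with the following property. Let $n\ge n_0$, $p=2n^2$ and $1\le s\le n/\log p$. For every estimator $\hat\beta$ with values in $\mathbb R^p$, some model in $\mathcal M_p(C_X)$ and some oracle satisfy*
$$\mathbb P\Big(\mathcal E(\hat\beta)\ge\mathcal E(\beta^\star)+c_*\sqrt{s\log p/n}\Big)\ge\tfrac12 .$$

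**Remark 2.** In Theorem 2.2(b) we have $s\log p/n\to0$. On those same models the global minimizer attains $A=1$ with a vanishing remainder. The obstruction is therefore purely computational.

## 3 Applications to specific loss functions

### 3.1 Redescending losses

**Lemma 3.1.** *For $K\ge1$,*
$$A_{\rm cx}(K)\ge\frac{K\,g(1)}{g(K)},\qquad A_{\rm st}(K)\ge\frac{(K-1)\,\dot g(1)}{K\,\dot g(K)} .$$

Suppose that $\dot\rho(x)\to0$ as $x\to\infty$. Then $\dot g(u)\to0$ by dominated convergence. Hence $g$ is not convex and $g(K)/K\to0$, which gives the following.

**Corollary 3.1.** *If $\dot\rho(x)\to0$ as $x\to\infty$, then no finite $A$ makes (1.2) hold with a vanishing remainder for all stationary points and all sub-Gaussian designs. Under Assumption 3 the same holds for polynomial-time estimators in the regime of Theorem 2.2(b). Theorem 2.3(b) also applies.*

This covers the Tukey, Cauchy and Welsch losses with $N(0,\sigma^2)$ noise. Indeed, if $\varphi_\sigma$ is the noise density, then for $u>0$
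$$\dot g(u)=\int_0^\infty\dot\rho(x)\big[\varphi_\sigma(x-u)-\varphi_\sigma(x+u)\big]dx>0,$$
and $\ddot g(0)=\mathbb E[\varepsilon\dot\rho(\varepsilon)]/\sigma^2>0$. So Assumption 1 holds.

### 3.2 The Welsch loss

Let $\rho(x)=1-e^{-x^2}$ and $\varepsilon\sim N(0,1/2)$. Then $g(u)=2^{-1/2}(1-e^{-u^2/2})$.

**Lemma 3.2.** *For this loss and noise, both constants equal one if $K\le1$, and both exceed one if $K>1$. For $K\ge\sqrt2$,*
$$(1-e^{-1/2})K\le A_{\rm cx}\le\frac{\sqrt2K-1}{1-e^{-1}},\qquad A_{\rm st}\ge\frac{K-1}{K^2}\,e^{(K^2-1)/2}.$$

The sharp inequality of Remark 1 therefore holds for every $K<1$ and fails for every $K>1$. At $K=4$ we have $A_{\rm cx}<8$ and $A_{\rm st}>300$. Even when the Welsch risk is the criterion of interest, descent on another loss has a much better guarantee than descent on the Welsch loss.

## 4 Discussion

For the losses considered here, convexity of $g$ cannot be dropped from a sharp oracle inequality that covers all sub-Gaussian designs. Without it, the thresholds are $A_{\rm st}$ for stationary points and, conditionally, $A_{\rm cx}$ for efficient estimators.

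These are worst cases over all values of $C_X$, and a particular design may allow smaller constants. We have not treated the endpoints $A=A_{\rm st}$ and $A=A_{\rm cx}$. We also leave open the polynomial-time threshold for $s\le\sqrt n$, adaptation to an unknown noise law, and the classification loss of [9].

## Appendix A: Proofs of the lemmas in Section 2

**Proof of Lemma 2.1.** The sub-Gaussian condition gives
$$\mathbb EU^4\le2C_X^4\|\beta-\beta^0\|_2^4,\qquad \mathbb P(|U|>K)\le2e^{-K^2/(C_X\eta)^2}.$$
The first claim follows from the Cauchy–Schwarz inequality and $\|\beta-\beta^0\|_2^2\le\mathbb EU^2$. Use it to choose $K_0$ with $T_{K_0}(\beta)\le\mathbb EU^2/2$ on $\mathcal C$. Then (2.1) gives $\mathcal E(\beta)\ge m_{K_0}\mathbb EU^2/4$. ∎

**Proof of Lemma 2.2.** Write $\ell=\sqrt{\log p/n}\le1$, and let $P_n$ and $P$ denote the sample mean and the expectation. We use the following fact.

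Let $\mathcal D=\{\Delta:\|\Delta\|_1\le M_1,\ \|\Delta\|_2\le M_2\}$. Let $F_\Delta$ be functions of $(X,Y)$ with $F_0=0$ and $\|F_\Delta-F_{\Delta'}\|_{\psi_2}\le c\|\Delta-\Delta'\|_2$. Then for $y\ge1$, with probability at least $1-e^{-y}$,
$$\sup_{\Delta\in\mathcal D}|(P_n-P)F_\Delta^2|\le c\Big(M_1M_2\ell+M_1^2\ell^2+M_2^2\sqrt{y/n}+M_2^2\,y/n\Big). \tag{A.1}$$
This is Theorem 5.5 of [8], combined with the bound $\gamma_2(\mathcal D,\|\cdot\|_2)\le cM_1\sqrt{\log p}$ from the majorizing measure theorem [19, Theorem 8.6.1].

Call the loss $\phi$, and put $\Delta=\beta-\beta^\star$ and $\psi_\Delta=\dot\phi(Y-X\beta^\star-X\Delta)$. We must bound $|(P_n-P)(\psi_\Delta X\Delta)|$ by $c\ell\|\Delta\|_1$ for $\|\Delta\|_2\le2\eta$.

*Case 1: $\|\Delta\|_1\le1/\ell$.* The coordinates of $\psi_0X$ are sub-Gaussian. A union bound gives, with probability at least $1-c/p$,
$$\|(P_n-P)\psi_0X\|_\infty\le c\ell. \tag{A.2}$$
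It remains to treat $(\psi_\Delta-\psi_0)X\Delta$. This equals $[(F^+_\Delta)^2-(F^-_\Delta)^2]/4$ with $F^\pm_\Delta=\psi_\Delta-\psi_0\pm X\Delta$. Both families satisfy the hypotheses of (A.1).

Apply (A.1) for each $j\in\mathbb Z$ with $2^j\le2/\ell$, taking
$$M_1=2^j,\qquad M_2=\min(2^j,2\eta),\qquad y=\log p+|j|.$$
The failure probabilities sum to at most $c/p$. The right side of (A.1) is at most $c2^j\ell$. For $j\ge0$ this uses $j\le\log_2(2\sqrt n)\le c\log p$. For $j<0$ it uses the boundedness of $2^j(1+|j|)$. Now choose $j$ with $2^{j-1}<\|\Delta\|_1\le2^j$.

*Case 2: $\|\Delta\|_1>1/\ell$.* Apply (A.1) to $F_\Delta=X\Delta$ with $M_1=1/\ell$, $M_2=1$ and $y=\log p$. By homogeneity, for all $\Delta$,
$$(P_n+P)(X\Delta)^2\le c\max(\|\Delta\|_2,\ell\|\Delta\|_1)^2 .$$
In the present case the right side is at most $c\ell^2\|\Delta\|_1^2$. Since $\psi_\Delta$ is bounded, the Cauchy–Schwarz inequality finishes the proof. ∎

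**Proof of Lemma 2.3.** Write $m=m_K$. For $u,v\in[-K,K]$,
$$\dot g(u)(u-v)\ge mu^2-\kappa_2|uv|\ge\frac m2u^2-\frac{\kappa_2^2}{2m}v^2\ge\frac m{\kappa_2}g(u)-\frac{\kappa_2^2}{m^2}g(v).$$
So $A_{\rm st}\le(\kappa_2/m)^3$.

If (2.2) holds, the function $v\mapsto A^{-1}\sup_{|u|\le K}[g(u)+t\dot g(u)(v-u)]$ is convex and lies between $g/A$ and $g$. Hence $A_{\rm cx}\le A_{\rm st}$. Clearly $A_{\rm cx}\ge1$, with equality only if $g=\breve g$. If $g$ is convex on $[-K,K]$, then (2.2) holds with $A=t=1$. ∎

**Proof of Lemma 2.4.**

*Step 1: a smooth convex function.* The function $g$ is convex near zero and bounded away from zero elsewhere. So its tangents at points close enough to zero lie below $g$ on all of $[-K,K]$, and $\breve g=g$ near zero. The line $g(K)+\kappa_1(u-K)$ also lies below $g$ on $[-K,K]$. Hence the even function $\breve g$ is $\kappa_1$-Lipschitz, and $\breve g(K)=g(K)$.

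It follows that
$$\Gamma(u)=A_{\rm cx}\big[\breve g(|u|\wedge K)+\kappa_1(|u|-K)_+\big]$$
is even, convex and Lipschitz, with $\Gamma\ge g$ on $\mathbb R$ and $\Gamma\le A_{\rm cx}g$ on $[-K,K]$.

Convolve $\Gamma$ with a smooth even density supported on $[-\delta,\delta]$, and subtract the value at zero. Call the result $\Gamma_\delta$. As $\delta\to0$, $\Gamma_\delta\to\Gamma$ uniformly on $\mathbb R$, and $\ddot\Gamma_\delta\to\ddot\Gamma>0$ uniformly near zero. Therefore $\Gamma_\delta/\Gamma\to1$ uniformly on $\mathbb R\setminus\{0\}$.

Fix $A''\in(A_{\rm cx},A')$. For small $\delta$, a multiple $\gamma_0$ of $\Gamma_\delta$ satisfies $\gamma_0\ge g$ on $\mathbb R$ and $\gamma_0\le A''g$ on $[-K,K]$. Its second derivative is even, continuous, nonnegative and supported in $J=[-K-1,K+1]$.

*Step 2: removing high frequencies.* By the Weierstrass theorem there is an even polynomial $Q$ with
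$$\ddot\gamma_0<Q^2<\ddot\gamma_0+(A'-A'')m_K\quad\text{on }J.$$
Put $j=\deg Q+1$ and $q(x)=Q(x)\big(\sin(\omega x)/(\omega x)\big)^j$. For small $\omega>0$ the same inequalities hold for $q^2$.

Define $\gamma$ by $\ddot\gamma=q^2$ and $\gamma(0)=\dot\gamma(0)=0$. It is convex. Since $q^2\ge\ddot\gamma_0$ everywhere, $\gamma\ge\gamma_0\ge g$. By (2.1), $\gamma\le A'g$ on $[-K,K]$.

The function $q^2$ is integrable. By the Paley–Wiener theorem its Fourier transform is supported in $[-2j\omega,2j\omega]$. Take $\omega$ so small that the characteristic function of $\varepsilon$ has no zero in this interval.

*Step 3: deconvolution.* We use Wiener's lemma [10, Chapter VIII, §6]: if $F,F_1\in L^1(\mathbb R)$, and $\hat F_1$ has compact support on which $\hat F$ does not vanish, then $F_1=G*F$ for some $G\in L^1(\mathbb R)$.

Let $\varphi$ be the standard normal density, and let $F$ be its convolution with the noise law. We obtain $q^2=G*F$. As $q^2$ and $F$ are real and even, $G$ may be taken real and even.

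Define $\phi$ by $\ddot\phi=G*\varphi$ and $\phi(0)=\dot\phi(0)=0$. The function $\ddot\phi$ is continuous and integrable, and vanishes at infinity. So $\phi$ is regular. Finally $\mathbb E\ddot\phi(\varepsilon+u)=q^2(u)$ and $\mathbb E\dot\phi(\varepsilon)=0$, so the averaged version of $\phi$ is $\gamma$. ∎

## Appendix B: Proofs of the upper bounds

For $\tilde\beta\in\mathcal C$ write $\Delta=\tilde\beta-\beta^\star$, $U=X(\tilde\beta-\beta^0)$ and $V=X(\beta^\star-\beta^0)$. Expectations are over a new $X$. We work on the event of Lemma 2.2, with $\lambda\ge\lambda_\varepsilon$. Splitting along the support of $\beta^\star$ gives
$$\|\Delta\|_1+\|\beta^\star\|_1-\|\tilde\beta\|_1\le2\sqrt s\,\|\Delta\|_2. \tag{B.1}$$

A stationary point satisfies, with $\nu=0$, the two point inequality
$$\dot R_n(\tilde\beta)^T\Delta\le\lambda\|\beta^\star\|_1-\lambda\|\tilde\beta\|_1+\nu. \tag{B.2}$$
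By Lemma 2.2 and (B.1), inequality (B.2) implies
$$\mathbb E[\dot g(U)(U-V)]=\dot R(\tilde\beta)^T\Delta\le2\lambda\sqrt s\,\|\Delta\|_2+\nu. \tag{B.3}$$
The same holds for any regular loss, with its own averaged version in place of $g$.

**Lemma B.1.** *Let $1\le A'<A$. There is $\delta>0$, depending only on $A'$, $A$ and $c_0$, such that for $B,x\ge0$ the inequality*
$$\mathcal E(\tilde\beta)\le A'\mathcal E(\beta^\star)+B+x\|\Delta\|_2+\delta\,\mathbb E(U^2+V^2)$$
*implies $\mathcal E(\tilde\beta)\le A\,\mathcal E(\beta^\star)+2B+x^2/\delta$.*

*Proof.* Since $\|\Delta\|_2^2\le2\,\mathbb E(U^2+V^2)$, we have $x\|\Delta\|_2\le\delta\,\mathbb E(U^2+V^2)+x^2/(2\delta)$. Lemma 2.1 then gives
$$(1-2\delta c_0)\mathcal E(\tilde\beta)\le(A'+2\delta c_0)\mathcal E(\beta^\star)+B+x^2/(2\delta).$$
Choose $\delta$ with $2\delta c_0\le1/2$ and $A'+2\delta c_0\le A(1-2\delta c_0)$. ∎

**Proof of Theorem 2.1(a).** Take $A'\in(A_{\rm st},A)$ and a corresponding $t$ in (2.2). For all real $u,v$,
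$$g(u)\le A'g(v)+t\dot g(u)(u-v)+\kappa_2\big(\tfrac12+2t\big)\big(u^2\mathbf 1\{|u|>K\}+v^2\mathbf 1\{|v|>K\}\big).$$
On $[-K,K]^2$ this is (2.2). Elsewhere it follows from $g(u)\le\kappa_2u^2/2$ and $|\dot g(u)(u-v)|\le2\kappa_2\max(u^2,v^2)$. Substitute $(U,V)$, take expectations, and apply (B.3) and Lemma B.1. This proves the claim with $b=\kappa_2(1+4t)$. ∎

**Proof of Theorem 2.2(a).** Take $A'\in(A_{\rm cx},A)$. Take $\phi,\gamma$ from Lemma 2.4 and $\delta$ from Lemma B.1, and put $b=\|\ddot\gamma\|_\infty$.

Approximate $\ddot\phi$ uniformly within $\delta/2$ by an even, continuous, compactly supported, piecewise linear function. Integrating twice from zero gives a regular loss $\phi_1$ that can be evaluated in constant time. Its averaged version $\gamma_1$ satisfies $|\dot\gamma_1(u)-\dot\gamma(u)|\le\delta|u|/2$. By the convexity of $\gamma$, for all real $u,v$,
$$g(u)\le\gamma(v)+\dot\gamma(u)(u-v)\le A'g(v)+\tfrac b2v^2\mathbf 1\{|v|>K\}+\dot\gamma_1(u)(u-v)+\delta(u^2+v^2).$$
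From now on let $R_n$ and $\lambda=\lambda_\varepsilon$ refer to $\phi_1$. By (B.3) and Lemma B.1, it suffices to compute a point that satisfies (B.2) with $\nu=1/n$ for all $\beta^\star$ in the unit ball.

We use the conditional gradient method. Put $\Lambda=n^{-1}\sum_i\|X_i\|_2^2$. If $\Lambda>C_X^2p^2$, output zero. By Markov's inequality this has probability at most $1/p$. The gradient $\dot R_n$ is Lipschitz with constant $L_n=1+\|\ddot\phi_1\|_\infty\Lambda$.

Start at $\beta=0$. Let $\beta'$ minimize $\dot R_n(\beta)^T\beta'+\lambda\|\beta'\|_1$ over the ball. It is the soft-thresholded negative gradient, normalized if it is nonzero. Stop if
$$\dot R_n(\beta)^T(\beta-\beta')+\lambda\|\beta\|_1-\lambda\|\beta'\|_1\le1/n,$$
which gives (B.2). Otherwise move to $\beta+\tau(\beta'-\beta)$ with $\tau=1/(4nL_n)$, and repeat.

Each move lowers the criterion by at least $\tau/n-2L_n\tau^2=1/(8n^2L_n)$. The total decrease is at most $\|\dot\phi_1\|_\infty\sqrt\Lambda$. So the number of moves is polynomial in $n$ and $p$. ∎

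**Proof of Theorem 2.3(a).** Take $\tilde\beta=\hat\beta$. Integrating Lemma 2.2 along the segment from $\beta^\star$ to $\hat\beta$ gives
$$\mathcal E(\hat\beta)-\mathcal E(\beta^\star)\le R_n(\hat\beta)-R_n(\beta^\star)+\lambda_\varepsilon\|\Delta\|_1.$$
By minimality and (B.1), the right side is at most $2\lambda\sqrt s\|\Delta\|_2$. Now use either $\|\Delta\|_2\le2\eta$ or Lemma B.1 with $A'=1$. ∎

## Appendix C: Proofs of the lower bounds

Multiplying $X$ by a fixed constant and dividing all parameter vectors by it changes neither $\mathcal E$ nor $T_K$. So it suffices to construct centred designs whose covariance is bounded below by a positive constant, and for which $C_X$, $\|\beta^0\|_2$ and $\|\beta^\star\|_2$ are bounded above by constants.

Each design below is the sum of a vector of bounded Euclidean norm and a Gaussian vector with covariance at most $I$. Hence $C_X$ does not depend on the dimension.

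### C.1 Proof of Theorem 2.1(b)

Consider the convex hull in $\mathbb R^2$ of the points
$$\big(g(u)-Ag(v),\ \dot g(u)(u-v)\big),\qquad u,v\in[-K,K].$$
We claim that it meets the quadrant $\{x>0,\ y<0\}$. Otherwise, by separation, there are $t_0,t_1\ge0$, not both zero, with $t_0x\le t_1y$ on the hull. Taking $0<u<v$ shows that $t_0>0$. Taking $v=0<u$ then shows that $t_1>0$. So (2.2) holds with $t=t_1/t_0$, which contradicts $A<A_{\rm st}$.

The pair $(u,v)=(K,0)$ gives a point with both coordinates positive. Mixing it with a point of the hull in the quadrant, we obtain a finitely supported pair $(U,V)$ in $[-K,K]^2$ with
$$\mathbb E[\dot g(U)(U-V)]=0,\qquad c_*:=\mathbb Eg(U)-A\,\mathbb Eg(V)>0. \tag{C.1}$$
Multiply the pair by an independent random sign. This centres it and preserves (C.1).

The value $(K,0)$ has positive probability, and (C.1) rules out $V\equiv0$. So $U-V$ and $V$ are linearly independent in $L_2$. Choose an orthonormal basis $B_1,B_2$ of their span with $U-V=b_0B_1$, and write $U=b_1B_1+b_2B_2$.

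Let $f=(1,\dots,1)^T/\sqrt{p-1}\in\mathbb R^{p-1}$, and let $\xi$ be an independent standard normal row vector. Define
$$X=\big(B_1,\ B_2f^T+\xi(I-ff^T)\big),\qquad\beta^0=(b_1,\,b_2f),\qquad\beta^\star=(b_0,\,0).$$
Then $\Sigma_X=I$, $X\beta^0=U$ and $X(\beta^0-\beta^\star)=V$. This gives the claims about $T_K$ and $\mathcal E$.

We have $\dot R(0)=-\mathbb E[\dot g(U)X^T]$. Its first coordinate vanishes by (C.1). The others have absolute value at most $\kappa_1/\sqrt{p-1}$. Since $p\ge n$, the union bound used for (A.2) gives $\|\dot R_n(0)\|_\infty<c\sqrt{\log p/n}\le\lambda$ with probability at least $1-c/p$. On this event, as $\beta\to0$,
$$R_n(\beta)+\lambda\|\beta\|_1-R_n(0)\ge\big(\lambda-\|\dot R_n(0)\|_\infty-o(1)\big)\|\beta\|_1 .$$
So zero is a strict local minimizer. ∎

### C.2 A dense direction that cannot be learned

The two remaining proofs use one family of models. Let $d=n^2$, $u_0>0$, $a\ge0$ and $0<w\le1$. Let $(\zeta,D)$ be a bounded centred pair with
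$$\mathbb P(\zeta=1)=\mathbb P(\zeta=-1)=w/2,\qquad\mathbb P(\zeta=0)=1-w.$$
Let $\xi,\xi'$ be standard normal row vectors of length $d$, independent of each other and of $(\zeta,D)$. For a set $S$ of $s$ coordinates put $\theta=\mathbf 1_S/\sqrt s$. For a unit vector $f\in\mathbb R^d$ define $X=(Z,W)$ and $\beta^0$ by
$$Z=aD\theta^T+\xi,\qquad W=\frac{\zeta}{\sqrt w}f^T+\xi'(I-ff^T),\qquad\beta^0=(0,\,u_0\sqrt w\,f). \tag{C.2}$$
Then $Y=u_0\zeta+\varepsilon$.

For $\beta=(\beta_Z,\beta_W)$ put $h=f^T\beta_W/\sqrt w$ and $r=(\|\beta\|_2^2-wh^2)^{1/2}$. Note that $\|\beta_Z\|_2\le r$. With an independent $\xi_0\sim N(0,1)$,
$$X(\beta-\beta^0)\overset{d}{=}r\xi_0+a(\theta^T\beta_Z)D-(u_0-h)\zeta. \tag{C.3}$$

**Lemma C.1.** *Draw $f$ uniformly from the unit sphere. For any randomized estimator $\hat\beta$ based on $n$ observations, the corresponding values satisfy $|\hat h|\le c\,\hat r/\sqrt n$ with probability $1-o(1)$, uniformly over estimators. Here $c$ depends only on $w$.*

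*Proof.* Condition on all $\zeta_i,Z_i,\varepsilon_i$ and on the internal randomness of the estimator. Then $\hat\beta$ is a function of the $n\times d$ matrix $\mathbf W$ with rows $W_i$. Let $\Pi$ be the projection onto its row space.

The matrix $\mathbf W\mathbf W^T$ dominates an $n\times n$ standard Wishart matrix with $d-1$ degrees of freedom. So its least eigenvalue is at least $d/2$ with probability $1-o(1)$ [19, Theorem 4.6.1]. Since $\|\mathbf Wf\|_2^2\le n/w$, on this event
$$\|\Pi f\|_2^2=(\mathbf Wf)^T(\mathbf W\mathbf W^T)^{-1}(\mathbf Wf)\le\frac{2}{wn}.$$

Let $f'=\Pi f+\|(I-\Pi)f\|_2\,e$, where $e$ is a uniform unit vector orthogonal to the row space. The tuples $(\mathbf W,f)$ and $(\mathbf W,f')$ have the same Gram matrix. Both have laws invariant under simultaneous orthogonal transformations. Hence they have the same law.

Consequently the second moment of $f^T(I-\Pi)\hat\beta_W/\|\hat\beta\|_2$ is at most $1/(d-n)$, with the convention $0/0=0$. By Chebyshev's inequality, $|f^T\hat\beta_W|\le3\|\hat\beta\|_2/\sqrt{wn}$ with probability $1-o(1)$. The claim follows from $\|\hat\beta\|_2^2=\hat r^2+w\hat h^2$. ∎

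### C.3 Proof of Theorem 2.2(b)

*Step 1: choice of the model.* The value $\breve g(u)$ is the minimum of $\mathbb Eg(V)$ over laws on at most two points of $[-K,K]$ with mean $u$. As $A<A_{\rm cx}$, there are $u_0>0$ and such a variable $V_0$ with
$$\mathbb EV_0=u_0,\qquad g(u_0)>A\,\mathbb Eg(V_0).$$
After multiplying both by a number slightly below one, we may assume $u_0<K$ and $|V_0|<K$.

Put $\bar g(u)=g(|u|\wedge K)\le g(u)$. This function is bounded, and twice continuously differentiable near $u_0$. Together with (2.1), this gives $c_1\ge g(u_0)$ and $c_2>0$ such that for all $r\ge0$,
$$\mathbb E\bar g(u_0+r\xi_0)\ge g(u_0)-c_1(r^2\wedge1),\qquad\mathbb E\bar g(r\xi_0)\ge c_2(r^2\wedge1).$$
Fix $w\in(0,1)$ with $wc_1\le(1-w)c_2$.

In (C.2) take $D=\zeta(u_0-V_0)$, with $V_0$ independent of $\zeta$. Then $\mathbb E[D\zeta]=0$, so $\Sigma_X\succeq I$ for every $a$. Put
$$c_*=w\big(g(u_0)-A\,\mathbb Eg(V_0)\big)/4 .$$

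*Step 2: the oracle.* Let $\beta^\star=(\theta/a,0)$. By (C.3), $X(\beta^\star-\beta^0)$ has the law of $\xi_0/a-\zeta V_0$. As $a\to\infty$, we get $\mathcal E(\beta^\star)\to w\,\mathbb Eg(V_0)$ and $T_K(\beta^\star)\to0$. Fix $a$, independently of $n$, such that
$$A\,\mathcal E(\beta^\star)+b\,T_K(\beta^\star)+c_*\le wg(u_0)-2c_*. \tag{C.4}$$
Call this the *planted model*. The *null model* is (C.2) with $a$ replaced by zero.

*Step 3: the risk in the null model.* Let $\bar{\mathcal E}(\beta)=\mathbb E\bar g(X(\beta-\beta^0))$. In the null model,
$$\bar{\mathcal E}(\beta)=(1-w)\,\mathbb E\bar g(r\xi_0)+w\,\mathbb E\bar g(u_0-h+r\xi_0).$$
If $r\ge1$, the first term is at least $(1-w)c_2\ge wg(u_0)$. If $r<1$, Step 1 shows that the sum is at least $wg(u_0)-\kappa_1|h|$. So by Lemma C.1, for uniform $f$, every estimator satisfies
$$\bar{\mathcal E}(\hat\beta)\ge wg(u_0)-c/\sqrt n\quad\text{with probability }1-o(1). \tag{C.5}$$

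*Step 4: from bits to Gaussians.* Fix $\alpha'\in(1/2,\alpha)$, and put $L=\lceil n^{\alpha'}\rceil$, $k=\lceil2n/L\rceil$ and $N=kL$. Then $N\ge2n$, $k=o(\sqrt N)$ and $s=o(\sqrt d)$. Take an instance of the planted clique problem with these parameters.

Let $\mu=1/\log n$, and let $\varphi$ be the standard normal density. Independently for each entry, replace a one by a draw from $N(\mu,1)$, and replace a zero by a draw from the density proportional to $(2\varphi(x)-\varphi(x-\mu))_+$. The latter can be sampled by rejection from $\varphi$, with acceptance probability at least $1/2$. We stop after $n$ proposals.

The function $2\varphi(x)-\varphi(x-\mu)$ is negative only for $x>(\log2)/\mu$. Its negative part thus has mass at most $e^{-c\log^2n}$. So a fair bit is mapped to $N(0,1)$, up to a total variation error smaller than any power of $1/n$.

Up to total variation $o(1)$, the resulting $L\times d$ blocks are therefore
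$$G_j=\Xi_j\ \text{ under }H_0,\qquad G_j=\mu\,e_{l_j}\mathbf 1_S^T+\Xi_j\ \text{ under }H_1 .$$
Here $l_j$ is the planted row of block $j$, and the $\Xi_j$ are independent standard Gaussian matrices.

*Step 5: from Gaussians to regression data.* For each block $j$, draw independent copies $\zeta_{ji}$ of $\zeta$ and $V_{jil}$ of $V_0$, for $1\le i,l\le L$. Let $M_j$ be the $L\times L$ matrix with entries $\zeta_{ji}(u_0-V_{jil})$. Given the $\zeta_{ji}$, these entries are independent, centred and bounded. So $\|M_j\|_{\rm op}\le c\sqrt L$ with probability at least $1-2e^{-L}$ [19, Theorem 4.4.5].

Put $\tau=a/(\mu\sqrt s)$. Since $\alpha'<\alpha$, we have $\tau\sqrt L\to0$. Hence $\tau\|M_j\|_{\rm op}<1$ for all $j$ with probability $1-o(1)$. If this fails, the test below accepts $H_0$. Otherwise compute $B_j$ with $B_jB_j^T=I-\tau^2M_jM_j^T$, and set
$$\mathbf Z_j=\tau M_jG_j+B_j\Xi_j',$$
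with new standard Gaussian matrices $\Xi'_j$.

Condition on the $\zeta_{ji}$, the $M_j$ and the planted sets. Then the $\mathbf Z_j$ have independent normal entries of variance one. Their means are zero under $H_0$, and $a(M_je_{l_j})\theta^T$ under $H_1$. Moreover, the variables drawn in this step are independent of the $l_j$. So the pairs $(\zeta_{ji},(M_j)_{il_j})$ are independent copies of $(\zeta,D)$.

Number the rows $i=1,\dots,N$. Draw a uniform $f$, generate $W_i$ from $\zeta_i$ as in (C.2), and put $Y_i=u_0\zeta_i+\varepsilon_i$. Up to total variation $o(1)$, and given $f$ and $S$, we now have $N$ independent observations. They come from the null model under $H_0$ and from the planted model under $H_1$.

*Step 6: the test.* Suppose that the theorem fails for a polynomial-time estimator. Compute $\hat\beta$ from the first $n$ observations, and reject $H_0$ if
$$\frac1n\sum_{i=n+1}^{2n}\bar g(X_i\hat\beta-u_0\zeta_i)\le wg(u_0)-c_*.$$
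By Hoeffding's inequality, the left side equals $\bar{\mathcal E}(\hat\beta)+o_{\mathbb P}(1)$. It is enough to evaluate $\bar g$ within $c_*/2$, which a fixed finite table does.

By (C.5), the test rejects with probability $o(1)$ under $H_0$. Under $H_1$, for all large $n$, the supposition and (C.4) give
$$\bar{\mathcal E}(\hat\beta)\le\mathcal E(\hat\beta)\le wg(u_0)-2c_*$$
with probability at least $1/2-o(1)$. The test runs in polynomial time, and its error probabilities sum to at most $1/2+o(1)$. This contradicts Assumption 3. ∎

### C.4 Proof of Theorem 2.3(b)

Choose $u_0>0$ with $\ddot g(u_0)<0$. In (C.2) take $w=1$, $D=\zeta$ and
$$a=c_3\sqrt{s\log p/n}\le c_3,$$
where $c_3\le1$ is a small constant fixed below. On the span of $(\theta,0)$ and $(0,f)$, the covariance has determinant one and trace at most three. It is the identity on the orthogonal complement. So $\Sigma_X\succeq I/3$.

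Put $\Phi(r,u)=\mathbb Eg(u+r\xi_0)$. By (C.3),
$$\mathcal E(\beta)=\Phi\big(r,\ u_0-h-a\,\theta^T\beta_Z\big).$$
The function $\Phi$ is even and $\kappa_1$-Lipschitz in $u$. Also $\partial_u\Phi>0$ for $u>0$, because $\dot g$ is odd and positive on $(0,\infty)$.

As $r\to\infty$, $\Phi(r,0)$ increases to $\sup g>g(u_0)$. Fix $\bar r$ with $\Phi(\bar r,0)\ge g(u_0)$. Let $r_*$ minimize $\Phi(\cdot,u_0)$ on $[0,\bar r]$, with minimum $\Phi_*$. Since $\ddot g(u_0)<0$, we have $r_*>0$ and $\Phi_*<g(u_0)$.

*The oracle.* Take $\beta^\star=(r_*\theta,0)$, and require $c_3\le u_0/(2r_*)$. Then
$$\mathcal E(\beta^\star)=\Phi(r_*,u_0-ar_*)\le\Phi_*-2c_4a,\qquad c_4:=\frac{r_*}2\min_{u_0/2\le u\le u_0}\partial_u\Phi(r_*,u)>0 .$$

*The direction $\theta$ cannot be found.* Draw $S$ and $f$ independently and uniformly. Put $\delta=\min\{1,c_4/(2\kappa_1\bar r)\}$, and consider the event
$$F=\big\{|\theta^T\hat\beta_Z|>\delta\|\hat\beta_Z\|_2\big\}.$$
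For a fixed unit vector $e$, the set $J=\{j:|e_j|\ge\delta/(2\sqrt s)\}$ has at most $4s/\delta^2$ elements, and $|\theta^Te|\le\delta/2+\sqrt{|S\cap J|/s}$. Since $s/d\le1/n$, for large $n$
$$\mathbb P(|\theta^Te|>\delta)\le\mathbb P\big(|S\cap J|\ge\delta^2s/4\big)\le2^s\Big(\frac{4s}{\delta^2d}\Big)^{\delta^2s/4}\le\exp\Big(-\frac{\delta^2s\log p}{16}\Big).$$

Let $\mathbb P_0$ be the joint law of $S$ and the data when $a$ is replaced by zero. Under $\mathbb P_0$ the data are independent of $S$, so the last bound also holds for $\mathbb P_0(F)$. Conditioning on the $\zeta_i$ shows that $\mathrm{KL}(\mathbb P,\mathbb P_0)\le na^2/2$. The data processing inequality for the event $F$ gives
$$\mathbb P(F)\le\frac{na^2/2+\log2}{\log(1/\mathbb P_0(F))}\le\frac{8c_3^2}{\delta^2}+o(1).$$
The constant $\delta$ does not depend on $c_3$. So we can fix $c_3$ such that $\mathbb P(F)\le1/4$ for large $n$.

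*Conclusion.* For large $n$, with probability at least $1/2$, the event $F$ fails and the conclusion of Lemma C.1 holds. On this event there are two cases. If $\hat r>\bar r$, then $\mathcal E(\hat\beta)\ge\Phi(\bar r,0)>\Phi_*$. If $\hat r\le\bar r$, then
$$\mathcal E(\hat\beta)\ge\Phi_*-\kappa_1\bar r\big(\delta a+c/\sqrt n\big)\ge\Phi_*-c_4a$$
for large $n$, because $a\sqrt n\ge c_3\sqrt{\log p}\to\infty$.

In both cases $\mathcal E(\hat\beta)\ge\mathcal E(\beta^\star)+c_4a$. This has probability at least $1/2$ on average over $(S,f)$, and hence for some fixed $(S,f)$. Take $c_*=c_3c_4$. ∎

## Appendix D: Proofs of the lemmas in Section 3

**Proof of Lemma 3.1.** Convexity gives $\breve g(1)\le g(K)/K$, which is the first bound. In (2.2), the pair $(K,0)$ gives $t\ge g(K)/(K\dot g(K))$. The pair $(1,K)$ gives $Ag(K)\ge t\dot g(1)(K-1)$. Together these give the second bound. ∎

**Proof of Lemma 3.2.** The function $\ddot g(u)$ has the sign of $1-u^2$, so the first claim follows from Lemma 2.3. The lower bounds follow from Lemma 3.1.

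For the upper bound put $M(u)=\min(u^2/2,1)$, so that $(1-e^{-1})M\le\sqrt2\,g\le M$. Let $H(u)=u^2/2$ for $|u|\le\sqrt2$, and $H(u)=\sqrt2|u|-1$ otherwise. Then $H$ is convex, and $M\le H\le(\sqrt2K-1)M$ on $[-K,K]$. Hence
$$\sqrt2\,\breve g\ \ge\ \frac{1-e^{-1}}{\sqrt2K-1}\,H\ \ge\ \frac{1-e^{-1}}{\sqrt2K-1}\,\sqrt2\,g ,$$
which is the upper bound. ∎
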